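# Less noise, less learning: the efficiency potential and the information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Berentsen, Bruegger and Loertscher (2008), a myopic Bayesian policy maker infers from outcomes with normal noise which of two production functions is true. She learns the truth with probability at least $\xi$, the efficiency potential, and in simulations this probability rises as the noise level $\sigma$ falls. We show that it can depend on $\sigma$ in an essentially arbitrary way. Take a compact interval of noise levels whose endpoints differ by a factor less than two, and any continuous $g$ on it with values in $[0,1]$. We construct smooth, strictly concave production functions for which the probability of learning is uniformly close to $\xi+(1-\xi)g(\sigma)$. This holds simultaneously for all priors in a given compact set of interior beliefs that excludes the trap belief. From any prior below that belief, one percent less noise can therefore cut the probability of learning from above 99 to below 1 percent. If the prior gives sufficiently little weight to the truth, any compact interval of positive noise levels is allowed.

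**Keywords:** Bayesian learning, incomplete learning, signal accuracy, public goods.

**JEL-Classification:** D83, H41, D72.

> *A little learning is a dangerous thing*
>
> Alexander Pope (1711)

## 1 Introduction

One can hold two views about why a society persists in a bad policy. On the first, its data are poor, and better measurement would expose the mistake. On the second, the difficulty lies in the choice of policy, because a government observes only the consequences of what it tries. If the second view is right, better measurement changes what is tried, and its effect on long-run learning is unclear.

Berentsen, Bruegger and Loertscher (2008), henceforth BBL, provide a model in which the two views can be compared. A myopic policy maker is unsure which of two production functions for a public good is true, and she observes output with normal noise. She either learns the truth or converges to the tax rate at which the functions cross, the *information trap*. BBL bound the probability of learning from below by the *efficiency potential* $\xi$, which does not involve the noise level. Their simulations support the first view: the probability is near $\xi$ when noise is large and rises towards one as noise falls. They attribute this to the greater informativeness of outcomes.

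We ask how much of this pattern can be added to their theorem. Over a range of noise levels whose endpoints differ by a factor less than two, none of it can. For every interior prior other than the trap belief, every continuous function with values between $\xi$ and $1$ is, up to an arbitrarily small error, the probability of learning as a function of noise. For priors that give little enough weight to the truth, the same holds on any compact range. The examples keep all of BBL's assumptions, and the trap is Pareto inefficient in each of them.

Three lines of research are close to ours. The first establishes that learning from one's own actions can be incomplete. It includes McLennan (1984), Easley and Kiefer (1988), Harrison, Keskin and Zeevi (2012), Loertscher and McLennan (2012) and, for regression models, Kaji, Kandori and Yamamoto (2026). These papers give conditions under which learning fails. Our subject is how the probability of failure can vary with the quality of the data.

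The second finds that accuracy can hurt social learning. Pastine and Pastine (2006) show by simulation that more accurate signals can make a wrong cascade more likely. Le, Subramanian and Berry (2017) find non-monotone effects of errors in observed actions. In Danenberg and Wolitzky (2026), learning from others' outcomes can succeed with very noisy private signals and fail with very accurate ones. Koh and Li (2026) show that slow learning can sustain exploration by myopic agents with different tastes. The idea that noise can help is thus not new. We obtain it for a single Bayesian with two hypotheses and normal shocks, and we determine every continuous dependence on noise that can be approximated on the stated ranges.

The third studies the local stability of random recursions, as in Smith and Sørensen (2000) and Berkolaiko and Rodkina (2006). Our Lemma 2 is a standard argument of this type. In our examples the trap is locally stable at every noise level considered, so the effects do not come from a change in local stability.

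Section 2 sets out the model, and Section 3 contains the main result. Section 4 turns to wide ranges of noise, and Section 5 closes with an open question. Proofs are collected in the Appendix.

## 2 The model

Incomes are distributed on a fixed interval $[y^{inf},y^{sup}]$ with median $y^m$. At tax rate $\tau\in[0,1]$, a household with income $y$ has utility $(1-\tau)y+H(\tau)$. The production function $H$ is either $H_A$ or $H_B$, and $H_A$ is the true one. The median household's preferred rates under them are $\tau_A^m$ and $\tau_B^m$.

An *economy* is a pair $(H_A,H_B)$ of infinitely differentiable functions with the following properties.

- Both satisfy $H''<0$, $H'(0)>y^{sup}$ and $H'(1)<y^{inf}$.
- They cross exactly once, at a rate $\tilde\tau\in(\tau_A^m,\tau_B^m)$.
- $H_A'(\tilde\tau)<y^{inf}$ and $H_B'(\tilde\tau)>y^{sup}$, so that $\tilde\tau$ is Pareto inefficient under either function.

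In period $t$ the policy maker gives probability $\alpha_t$ to $H_A$. She maximizes the median household's current expected utility by choosing the rate $\tau_t=\tau^m(\alpha_t)$ that solves
$$\alpha_tH_A'(\tau)+(1-\alpha_t)H_B'(\tau)=y^m. \tag{1}$$
She then observes $H_A(\tau_t)+\varepsilon_t$ and applies Bayes' rule. The shocks are independent $N(0,\sigma^2)$, and she knows $\sigma$.

The *trap belief* $\tilde\alpha$ is defined by $\tau^m(\tilde\alpha)=\tilde\tau$. The *loss* of the economy is the amount by which the median household's true utility at $\tilde\tau$ falls short of its utility at $\tau_A^m$.

Let $P(\alpha_1,\sigma)$ be the probability that $\alpha_t\to1$. BBL's Propositions 2 and 3 show that $\alpha_t$ converges almost surely to $1$ or to $\tilde\alpha$, and that
$$P(\alpha_1,\sigma)\ \ge\ \xi(\alpha_1)=\max\left\{0,\frac{\alpha_1-\tilde\alpha}{\alpha_1(1-\tilde\alpha)}\right\}. \tag{2}$$

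## 3 Noise and long-run outcomes

We measure beliefs by $x=\log\frac{\alpha}{1-\alpha}-\log\frac{\tilde\alpha}{1-\tilde\alpha}$, so that the trap is at $0$ and the truth at $+\infty$. Let $a(x)$ be the value of $|H_A-H_B|$ at the tax rate chosen at $x$, and put $c=1/\sigma$. Bayes' rule becomes
$$X_{t+1}=X_t+c\,a(X_t)Z_t+\tfrac12c^2a(X_t)^2, \tag{3}$$
where the $Z_t$ are independent standard normal variables. In these units, $\xi=\max\{0,1-e^{-X_1}\}$.

### 3.1 The idea of the construction

Concavity forces $a$ to increase with the distance from the trap on each side, and it imposes little else. A fall in $\sigma$ lengthens every step in (3) by the same factor. We need a single monotone function $a$ that responds to this factor in a prescribed way.

Our main device is a thin band of beliefs, which we call a *gauge*. Inside it, each step is much longer than the one before. After many outward steps, the position of the belief is proportional to a high power of $c$ and so records $c$ accurately. We arrange the band so that the belief leaves it with a step whose size is approximately any function of $c$ that we choose. This function need not be monotone, although $a$ is.

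We place $n$ gauges just to the right of the trap. A long exit step risks throwing the belief back across the trap, while a short one does not. Each gauge therefore lets through a fraction $\chi(c)$ of the beliefs that reach it, and $\chi(c)$ can be set anywhere between $1/2$ and $1$. The chance of travelling from one gauge to the next is proportional to $c$. The odds of learning turn out to be proportional to $c^2(c\chi(c))^n$. If $c$ varies by a factor less than two, $\chi$ can offset it, and a large $n$ then produces any desired odds.

### 3.2 The probability of learning

**Proposition 1** *Fix $\tilde\alpha\in(0,1)$, a compact set $\mathcal A\subset(0,1)\setminus\{\tilde\alpha\}$, and an interval $\Sigma=[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1<2\sigma_0$. For every continuous $g:\Sigma\to[0,1]$ and every $\eta>0$, there is an economy with trap belief $\tilde\alpha$ such that*
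$$\Big|P(\alpha_1,\sigma)-\xi(\alpha_1)-\big(1-\xi(\alpha_1)\big)g(\sigma)\Big|<\eta\quad\text{for all }\alpha_1\in\mathcal A,\ \sigma\in\Sigma.$$
*Its loss can be made arbitrarily large.*

One pair of production functions serves for all these priors and noise levels. The effect therefore does not rest on a finely chosen initial belief.

**Corollary 1** *For any $0<\alpha_1<\tilde\alpha<1$ and $\bar\sigma>0$, there is an economy with trap belief $\tilde\alpha$ in which $P(\alpha_1,\bar\sigma)>0.99$, while $P(\alpha_1,\sigma)<0.01$ for every $\sigma\in[0.51\bar\sigma,0.99\bar\sigma]$.*

The mechanism differs from that of Danenberg and Wolitzky (2026). There, accurate private signals make actions less predictable and outcomes harder to interpret. Here nobody has private information, and a lower $\sigma$ is a Blackwell improvement at every tax rate. The whole effect works through the tax rates that are later chosen.

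### 3.3 Sharpness of the efficiency potential

Together with (2), Proposition 1 gives a characterization.

**Corollary 2** *Fix distinct $\alpha_1,\tilde\alpha\in(0,1)$ and an interval $\Sigma$ as in Proposition 1. A continuous function on $\Sigma$ is a uniform limit of curves $\sigma\mapsto P(\alpha_1,\sigma)$ of economies with trap belief $\tilde\alpha$ if and only if its values lie in $[\xi(\alpha_1),1]$.*

In particular, $\xi$ is the best lower bound that depends only on $\alpha_1$, $\tilde\alpha$ and $\sigma$. It remains the best bound if one also knows, to any positive tolerance, the probability of learning at finitely many other noise levels in $\Sigma$.

## 4 Wide ranges of noise

The factor two in Proposition 1 leaves room for the hope that a large enough gain in accuracy always helps. This fails when the prior is sufficiently wrong.

**Proposition 2** *Fix $\tilde\alpha\in(0,1)$, any interval $\Sigma=[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1<\infty$, a continuous $g:\Sigma\to[0,1]$, and $\eta>0$. For every sufficiently small $\alpha_1>0$, there is an economy with trap belief $\tilde\alpha$ such that*
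$$|P(\alpha_1,\sigma)-g(\sigma)|<\eta\quad\text{for all }\sigma\in\Sigma.$$
*Its loss can be made arbitrarily large.*

Dividing $\sigma$ by a million can thus turn nearly certain learning into nearly certain failure. Unlike in Proposition 1, the economy here depends on the prior. It has a single gauge, located at the prior. The exit step either carries the belief past the trap or leaves it short, and in the second case the belief creeps into the trap.

## 5 Conclusions

In BBL's model, concavity and normal shocks do not imply that better data make learning more likely. On ranges of noise narrower than a factor two, the efficiency potential is the only restriction on the continuous curves that can be approximated. For sufficiently wrong priors, this is so on any compact range.

The curvature of our production functions varies over many scales, so the results do not contradict BBL's simulations for their particular functions. They show that a general monotonicity result needs further assumptions. We do not know whether the factor two can be increased when the prior is fixed in advance.

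## Appendix

Throughout, $c$ ranges over $C=[c_0,c_1]=[1/\sigma_1,1/\sigma_0]$, and we regard $g$ as a function of $c$. After a small perturbation we may assume $0<g<1$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. Put $S(x)=1-e^{-x}$.

A *profile* is a bounded function $a\ge0$ that vanishes exactly at $0$, is nonincreasing on $(-\infty,0]$, and is nondecreasing on $[0,\infty)$. For any profile, (3) makes $e^{-X_t}$ a positive martingale, so $X_t$ converges in $(-\infty,\infty]$. A finite nonzero limit is impossible, because $a$ is bounded away from zero near it and $Z_t>1$ infinitely often. Hence $X_t\to0$ or $X_t\to\infty$. Let $u(x)$ be the probability of the latter from $X_1=x$. Fatou's lemma gives $u\ge\max\{S,0\}$.

**Lemma 1** *Let $ca\le s\le1$ on an interval $J$, and let $T$ be the first exit time from $J$, starting at $x\in J$. Put $X_T=\lim X_t$ if $T=\infty$.*

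*(i) Given exit through a specified end of $J$, the distance of $X_T$ from that end is stochastically at most $s(1+|Z|)$.*

*(ii) If $J$ is bounded below, then $E\,S(X_T)=S(x)$.*

*Proof.* Condition also on $T$ and $X_{T-1}$. The distance is then $ca(X_{T-1})$ times the excess $Z-\zeta$ given $Z>\zeta$, for some $\zeta\ge-1/2$. If $\zeta\ge0$, this excess is stochastically at most $|Z|$, since the normal hazard rate is increasing. If $\zeta<0$, it is stochastically at most $|Z|+1/2$. This proves (i). By (i), the martingale $S(X_{t\wedge T})$ is dominated by an integrable variable, which gives (ii). □

**Lemma 2** *For each $p\in(0,1)$ there is $\kappa_p>0$ with the following property. If $\delta\le(1-p)/2$ and $ca(x)\le\kappa_p|x|$ on $(-\delta,\delta)$, then the probability of ever leaving $(-\delta,\delta)$ from $x$ is at most $(|x|/\delta)^p$.*

*Proof.* For $x\ne0$ put $w=ca(x)/x$. One step multiplies $x$ by $1+wZ+w^2x/2$. For a suitable constant $C_p$ and all real $y$,
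$$|1+y|^p\le1+py-\tfrac12p(1-p)y^2+C_p|y|^3.$$
The expected $p$-th absolute power of the multiplier is therefore at most $1+\frac12pw^2(x-1+p)+O(|w|^3)$. This is at most $1$ when $|w|$ is small. So $|X_t|^p$, stopped at exit, is a nonnegative supermartingale, and the maximal inequality applies. □

The next lemma allows us to work with discontinuous profiles.

**Lemma 3** *Let $a$ be a profile with finitely many discontinuities and with $a(x)=\kappa|x|$ near $0$, where $c_1\kappa\le\kappa_{1/2}$. Let $\mathcal X$ be a compact set of continuity points of $a$. There is a sequence of economies with trap belief $\tilde\alpha$ whose probabilities of learning converge to $u$ uniformly on $\mathcal X\times C$, and whose losses tend to infinity.*

*Proof.* Write $W(\alpha)=\operatorname{sign}(x)a(x)$, where $x$ corresponds to $\alpha$. This function is bounded and nondecreasing, and near $\tilde\alpha$ it is smooth with positive derivative. For large $\nu$, put $B=\nu^2$ and choose increasing smooth diffeomorphisms $W_\nu$ of $\mathbb R$ such that:

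- $W_\nu=W$ on a fixed neighborhood of $\tilde\alpha$;
- $W_\nu\to W$ at every continuity point in $(0,1)$;
- $W_\nu$ equals $-2B,-B,B,2B$ at $-1,0,1,2$, and $W_\nu(1-1/\nu)\ge B/2$.

To obtain them, smooth and slightly tilt $W$ on $[2/\nu,1-2/\nu]$ away from $\tilde\alpha$, and then extend.

Let $A(\tau)=W_\nu^{-1}(4B(\frac12-\tau))$ and define
$$H_B'=y^m+4BA,\qquad H_A'=H_B'-4B,\qquad H_A(\tfrac12)=H_B(\tfrac12).$$
Both second derivatives are negative, and $H_A-H_B=4B(\frac12-\tau)$. Equation (1) reads $A(\tau)=\alpha$. Thus $(\tau_A^m,\tilde\tau,\tau_B^m)=(\frac14,\frac12,\frac34)$, and $H_A-H_B=W_\nu(\alpha)$ at the chosen rate. Since $A$ equals $2,\tilde\alpha,-1$ at $0,\frac12,1$, the inequalities defining an economy hold for large $\nu$. The loss is
$$\int_{1/4}^{1/2}4B(1-A)\,d\tau=\int_{\tilde\alpha}^1W_\nu\,d\alpha\ge\nu/2.$$

Let $u_\nu$ be the probability of learning in this economy. By Lemma 2, for a fixed small $\delta$,
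$$f_-(x):=\max\{S(x),0\}\le u_\nu(x)\le f_+(x):=\min\{1,(|x|/\delta)^{1/2}\}.$$
Take $(x_\nu,c_\nu)\to(x,c)$ in $\mathcal X\times C$, and drive all processes by the same shocks. The limiting process almost surely avoids the discontinuities of $a$. By induction, $X^\nu_t\to X_t$ almost surely for each $t$.

Since $u_\nu(x_\nu)=E\,u_\nu(X_t^\nu)$, all its limit points lie between $Ef_-(X_t)$ and $Ef_+(X_t)$. Both bounds tend to $u(x)$ as $t\to\infty$. The same argument shows that $u$ is continuous on $\mathcal X\times C$. Uniform convergence follows by compactness. □

We now construct the gauge. For a large number $K$, define *zones* $I_0=[0,K^{1/2})$ and $I_z=[K^{z-1/2},K^{z+1/2})$ for integers $z\ge1$.

**Lemma 4** *Let $b:C\to(0,\infty)$ be continuous, and let $\eta'>0$. There are integers $k\ge2$ and $r\ge1$, values $b_1\le\dots\le b_k$ of $b$, and probability vectors $q(c)$ satisfying*
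$$\sum_iq_i(c)\,|b_i-b(c)|\le\eta'\quad\text{for all }c\in C. \tag{4}$$
*For large $K$, there are also nondecreasing functions $d_K:I_0\cup\dots\cup I_r\to[K,K^{r+k}]$, constant on $I_0$ and with finitely many discontinuities, for which the following holds.*

*Put $R=r+k+1$. Let $0<\lambda\le K^{-R}$ and $|M|\ge\lambda K^R$, and call $y=\operatorname{sign}(M)(x-M)/\lambda$ the depth of $x$. Suppose a profile equals $\lambda$ at depths in $[-K^R/2,0)$ and equals $\lambda d_K(y)$ at depths in $[0,K^{r+1/2})$. Start at a depth in $I_0$, and stop when the depth leaves $[-K^R/2,K^{r+1/2})$. As $K\to\infty$, the probability of stopping in $I_{r+i}$ tends to $q_i(c)$, uniformly in $c$, $\lambda$, $M$ and the starting point.*

We call this a *gauge at $M$ with unit $\lambda$*. Its *entry zone* is $I_0$, and its *exit zones* are $I_{r+1},\dots,I_{r+k}$.

*Proof.* **Step 1: a list of instructions.** Put $\omega=(c_1-c_0)/(4k)$ and $\theta_j=c_0+4j\omega$. Take $k$ so large that $b$ varies by at most $\eta'/2$ over distances up to $5\omega$. Sort $b(\theta_1),\dots,b(\theta_k)$ as $b_1\le\dots\le b_k$, and let $\pi$ be a permutation with $b_{\pi(j)}=b(\theta_j)$.

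Call the residues modulo $k$ *lanes*. An *instruction* $(i,\theta)$ acts only on a particle in lane $i$. It tests whether $c>\theta$ and, if the answer is yes, moves the particle to lane $i+1$. An answer is *wrong* if it is no when $c\ge\theta+\omega$, or yes when $c\le\theta-\omega$.

Start in lane $\pi(1)$ and run blocks $j=1,\dots,k-1$. Block $j$ begins with $(\pi(j),\theta_j)$. It continues with $(i,\theta_j-2\omega)$ for each lane $i$ strictly between $\pi(j)$ and $\pi(j+1)$, in increasing cyclic order. Let $D$ be the total number of instructions.

Suppose no answer is wrong. We claim that after $j-1$ blocks the lane is $\pi(j')$ for some $j'\le j$, where $c>\theta_{j'-1}-\omega$, and where also $c<\theta_{j'}+\omega$ if $j'<j$. This is clear for $j=1$. In block $j$ there are three cases.

- If $j'<j$, then $c<\theta_j-3\omega$, and no instruction moves the particle.
- If $j'=j$ and the first answer is no, then $c<\theta_j+\omega$, and no other instruction applies.
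- If $j'=j$ and the first answer is yes, then $c>\theta_j-\omega$. All remaining answers are yes, and the particle reaches lane $\pi(j+1)$.

This proves the claim. The final lane $i=\pi(j')$ therefore satisfies $|c-\theta_{j'}|\le5\omega$, and so $|b_i-b(c)|\le\eta'/2$.

**Step 2: encoding the list.** Let $m$ be a large integer and $\gamma=E\log|Z|$. Put $z_0=0$. Assign to the $\ell$-th instruction $(i,\theta)$ an index $z_\ell\equiv i\pmod k$ with $z_\ell\ge z_{\ell-1}+(m+2)k$. Let $r\ge z_D+2k$ be a multiple of $k$.

Set $d_K=K^{\pi(1)}$ on $I_0$ and $d_K=K^{z+k}$ on $I_z$ for $1\le z\le r$, with two exceptions for each instruction:

- On the zones with indices $z_\ell-k,z_\ell-2k,\dots,z_\ell-(m-1)k$, set $d_K(y)=K^ky$.
- At points of $I_{z_\ell}$ with $y>K^{z_\ell}(\theta e^\gamma)^m$, set $d_K(y)=K^{z_\ell+k+1}$.

The first exception maps $I_z$ increasingly onto $I_{z+k}$. The second uses the constant value of the next zone. Hence $d_K$ is nondecreasing.

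**Step 3: one attempt.** An *attempt* starts in $I_0$ and ends when the depth leaves $[0,K^{r+1/2})$. We have $\lambda d_K\le1/K$. After changing the signs of the shocks if $M<0$, the depth therefore obeys
$$Y_{t+1}=Y_t+c\,d_K(Y_t)\big(Z_t+O(1/K)\big).$$
With probability tending to one, the first $r+1$ shocks satisfy $K^{-1/(8m)}\le c|Z_t|\le K^{1/(8m)}$. Since $d_K(y)\ge K^{1/2}y$, on this event
$$Y_{t+1}=(1+o(1))\,c\,d_K(Y_t)Z_t.$$

A negative shock thus ends the attempt at a depth in $[-K^{R-1/2},0)$. While the shocks are positive, the depth first moves to $I_{\pi(1)}$. It then advances $k$ zones per step, or $k+1$ when the second exception applies. Define its lane as its zone index modulo $k$.

The depth visits $I_{z_\ell}$ exactly when it is in the lane of instruction $\ell$. In that case it arrives at $(1+o(1))K^{z_\ell}c^m\prod|Z_t|$, where the product runs over the last $m$ shocks. The sum $\sum\log|Z_t|$ has a continuous distribution. So, outside an event of probability $o(1)$ uniformly in $c$, the lane advances exactly when
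$$\log c+\frac1m\sum\log|Z_t|-\gamma>\log\theta. \tag{5}$$

Using (5) as the test, the absolute shocks determine a route through the zones that does not depend on $K$. Let $N\le r+1$ be its length and $I_{r+i}$ its last zone, so that $i$ is its final lane. Signs are independent of absolute values. The probability that the attempt ends in $I_{r+i}$ therefore tends to
$$\hat q_i(c)=E\big[2^{-N};\ \text{final lane } i\big].$$
Put $q_i=\hat q_i/\sum_j\hat q_j$, and note that $\sum_j\hat q_j\ge2^{-r-1}$.

Each test is wrong with probability at most
$$p_m=\Pr\Big(\Big|\frac1m\sum_{t=1}^m\log|Z_t|-\gamma\Big|\ge\frac{\omega}{c_1}\Big),$$
which tends to zero as $m\to\infty$. A route has at most $D$ steps of $k+1$ zones, so the lengths of any two routes differ by at most $D$. Routes with a wrong answer therefore have normalized weight at most $2^DDp_m$. Choose $m$ so that $2^DDp_m\max b\le\eta'/2$. Step 1 then gives (4).

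**Step 4: repetition.** From a depth in $[-K^{R-1/2},0)$, apply Lemma 1 to the depths $[-K^R/2,0)$. They form an interval of length at most $1/2$ in $x$, on which $S'$ varies by a bounded factor. Exit through the end $-K^R/2$ thus has probability $O(K^{-1/2})$. By Lemma 1(i), the depth returns to $I_0$ with probability $1-o(1)$. Each attempt reaches an exit zone with probability bounded away from zero, so summing over attempts proves the lemma. □

We use two classical facts (Feller, 1971, Sections XI.4 and XVIII.5). The first positive value $\Lambda$ of a standard normal random walk started at $0$ has finite mean $\rho>0$. As a level tends to infinity, the walk's overshoot over that level converges in distribution to the law with density $\Pr(\Lambda>y)/\rho$ on $y\ge0$.

**Lemma 5** *Let $f$ be the density of the first positive value of a random walk with $N(\mu,1)$ steps started at $-z\le0$, where $0\le\mu\le1$. Then $f$ is bounded by an absolute constant, and $f(y)\to1/\rho$ as $(z,\mu,y)\to(\infty,0,0^+)$.*

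*Proof.* We have $f(y)=\int\phi(y-x-\mu)\,G(dx)$, where $G$ is the expected occupation measure before the crossing. From $[-i-1,-i]$, a run of $i+1$ steps exceeding $1$ crosses zero without revisiting that interval. Hence $G([-i-1,-i])\le\Pr(Z>1)^{-i-1}$. The normal tail then bounds $f$ and $|f'|$ uniformly on $(0,\infty)$.

Fix a large $\ell$. For $z>2\ell$, the first position above $-2\ell$ lies below $-\ell$, except with a probability that vanishes uniformly as $\ell\to\infty$, by the argument for Lemma 1(i). From $[-2\ell,-\ell]$, the crossing times of the driftless walk are tight. As $\mu\to0$, the crossing law from there thus approaches the driftless one in total variation.

It follows that the law with density $f$ converges weakly to the law with density $\Pr(\Lambda>y)/\rho$. The uniform Lipschitz bound makes the densities converge uniformly on bounded subsets of $(0,\infty)$. □

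**Proof of Proposition 1**

**Step 1: the profile.** The function $\psi(s)=E\min\{1,s|Z|\}$ is an increasing, 1-Lipschitz bijection from $(0,\infty)$ onto $(0,1)$. Since $c_1<2c_0$, we can choose $\beta\in(c_1/2,c_0)$. Fix $n$ so large that
$$\chi^*(c)=\frac\beta c\left(\frac{g(c)}{c^2(1-g(c))}\right)^{1/n}$$
lies in $(1/2,1)$ throughout $C$. Define the continuous function $b$ by $1+\psi(cb(c))=1/\chi^*(c)$. Apply Lemma 4 to $b$, and put
$$\bar\psi(c)=\sum_iq_i(c)\psi(cb_i),\qquad\chi=\frac1{1+\bar\psi},\qquad\frac{\hat g}{1-\hat g}=c^2\Big(\frac{c\chi}{\beta}\Big)^n. \tag{6}$$
By (4), $|\chi-\chi^*|\le c_1\eta'$. We fix $\eta'$ so small that $|\hat g-g|<\eta/2$ on $C$.

Only $K$ now varies. All estimates are for $K\to\infty$, uniformly in $c$ and in the stated starting points. A quantity is *negligible* if it is $O(K^{-p})$ for every $p$.

Put $\lambda_{n+1}=1/K$ and, for $j=n,\dots,1$,
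$$M_j=\lambda_{j+1}/K,\qquad\lambda_j=M_jK^{-R},\qquad M_j'=M_j(1+K^{-1/2}).$$
Put also
$$\lambda_0=\lambda_1K^{-R-1},\qquad Q=K^{-nR-1},\qquad\delta=\rho^{n+2}\beta^n\lambda_0Q,$$
together with $M_0'=\delta$ and $M_{n+1}=\infty$. Define $a$ as follows.

- On $(-\infty,-\delta]$, let $a=\lambda_0$.
- On the *hole* $(-\delta,\delta)$, let $a(x)=|x|/K$.
- On $J_j=[M_{j-1}',M_j)$, let $a=\lambda_j$, for $1\le j\le n+1$.
- On $[M_j,M_j')$, use the gauge at $M_j$ with unit $\lambda_j$, and let $a=M_jb_i$ on its $i$-th exit zone.

For large $K$ this is a profile, because
$$\lambda_j\le\lambda_jd_K\le M_j/K\le M_jb_1\le M_jb_k\le\lambda_{j+1}.$$

**Step 2: passing the gauges.** A *fall* is an entry into $(-\infty,\delta)$. Let $v(x)$ be the probability of never falling, with $v=0$ below $\delta$. A path that never falls tends to infinity. Let $F_j=[M_{j-1}',\lambda_jK^{-1/2}]$, the lowest part of $J_j$. We show by downward induction that
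$$v=(1+o(1))U_j\text{ on }F_j,\qquad U_{n+1}=\frac{\rho c}K,\qquad U_j=\rho cK^{-R}\chi\,U_{j+1}. \tag{7}$$
Each $U_j$ has the order of a power of $K$, so negligible terms do not affect (7).

Lemma 1(i), applied to $[\delta,M_{j-1}')$ when $j\ge2$, gives
$$v\le\sup_{F_j}v+\text{negligible}\quad\text{on }(-\infty,\lambda_jK^{-1/2}]. \tag{8}$$
For $j=1$ this is immediate.

Start in $F_j$, and let $T$ be the exit time from $J_j$. In units of $c\lambda_j$, the starting point, the lower end and the drift tend to zero, while the upper end tends to infinity. So the exit is downward with probability $1-o(1)$, and $X_T/(c\lambda_j)$ converges in law to $-\Lambda$. In particular,
$$\Pr(\delta\le X_T<M_{j-1}')=o(1). \tag{9}$$
Lemma 1(i) supplies uniform integrability, so $E[S(X_T);\text{downward exit}]=-(1+o(1))\rho c\lambda_j$. Since $S=o(\lambda_j)$ on $F_j$, Lemma 1 yields
$$\Pr(\text{no downward exit})=(1+o(1))\frac{\rho c\lambda_j}{S(M_j)}. \tag{10}$$
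By (8) and (9), downward exits contribute $o(\sup_{F_j}v)$ to $v$, up to a negligible term. For $j=n+1$ we have $S(M_j)=1$, and (7) follows.

Now let $j\le n$, and assume (7) for $j+1$. Let $v^-$ and $v^+$ be the infimum and supremum of $v$ on the entry zone of gauge $j$. An upward exit from $J_j$ misses that zone with negligible probability. Hence, up to negligible terms,
$$(1+o(1))\rho cK^{-R}v^-\le v\le(1+o(1))\rho cK^{-R}v^+\quad\text{on }F_j. \tag{11}$$
By (8) for $j+1$, we have $v=O(U_{j+1})$ on $(-\infty,K^{1/2}M_j]$. Then (11) and (8) give $v=o(U_{j+1})$ below $J_j$.

From a point $tM_j\in J_j$, the exit is upward with probability $t+o(1)$, by Lemma 1. So, uniformly in $0\le t<1$,
$$tv^--o(U_{j+1})\le v(tM_j)\le tv^++o(U_{j+1}).$$

From the $i$-th exit zone, the next position is $M_j(1+cb_iZ+o(1))$. It lies in $F_{j+1}$ with probability $\frac12+o(1)$, and
$$E\big[\max\{1+cb_iZ,0\};Z<0\big]=\tfrac12\big(1-\psi(cb_i)\big).$$
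Now apply Lemma 4. Its exceptional event contributes $o(U_{j+1})$, because the stopping position exceeds $K^{1/2}M_j$ with negligible probability. We obtain
$$v^+\le\tfrac12U_{j+1}+\tfrac12(1-\bar\psi)v^++o(U_{j+1}),$$
and the reverse inequality with $v^-$ in place of $v^+$. Thus $v^\pm=(1+o(1))\chi U_{j+1}$, and (11) completes the induction. In particular,
$$U_1=(\rho c)^{n+1}\chi^nQ. \tag{12}$$

**Step 3: the hole.** We need two estimates.

(a) *From any $x\ge\delta$, the probability that the first fall occurs and lands in the hole is $o(Q)$.*

A fall after a visit above $K^{R-1}$ has negligible probability, by the maximal inequality for $e^{-X_t}$. For $\delta\le x'\le K^{R-1}$, we have $a(x')\ge\lambda_1$ and $x'/a(x')\le2K^R$. Given a fall in one step from $x'$, the distance below $\delta$ is $ca(x')$ times the excess of $Z$ over a level $\zeta\ge0$ with $\zeta=O(K^R)$. This excess has density at most $\phi(\zeta)/(1-\Phi(\zeta))\le1+\zeta$. The conditional probability of landing in the hole is therefore $O(\delta K^R/\lambda_1)=O(Q/K)$.

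(b) *From $x$ in the hole, the probability of ever leaving it is $|x|/\delta+o(1)$.*

The upper bound follows from Lemma 2, since $p$ may be arbitrarily close to $1$. For the lower bound, Lemma 1 gives $|S(x)|\le E|S(X_T)|\le(1+o(1))\delta\Pr(T<\infty)$.

**Step 4: cycles.** Start at $x\le-\delta$. A *cycle* begins in $(-\infty,-\delta]$ and ends when the process, having left this set, first returns to it. Call a starting point *far* if it is at most $-K\lambda_0$.

By Lemma 5, from any starting point the first position above $-\delta$ is in the hole with probability $O(\delta/\lambda_0)=O(Q)$. Otherwise it is in $F_1$, up to a negligible probability. The same is true of an exit from the hole to the right. Step 2 and (a) now give three facts for every starting point.

- The cycle lasts forever with $X_t\to\infty$ with probability $(1+o(1))U_1$.
- It lasts forever with $X_t\to0$ with probability $O(Q)$.
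- It ends at a far point with probability $1-o(1)$, because the exit position from $J_1$, divided by $c\lambda_1$, converges in law to $-\Lambda$.

From a far point, Lemma 5 shows that the landing density on the hole is $(1+o(1))/(\rho c\lambda_0)$. By (a) and (b), the second of these probabilities is then $(1+o(1))V$, where
$$V=\frac1{\rho c\lambda_0}\int_{-\delta}^{\delta}\Big(1-\frac{|x|}\delta\Big)dx=\frac{\rho^{n+1}\beta^nQ}{c}.$$

The expected number $\bar N$ of cycles is of order $1/Q$. The expected number that start at a point that is not far is at most $1+o(\bar N)$. Summing over cycles gives
$$u(x)=U_1\bar N+o(1),\qquad1-u(x)=V\bar N+o(1).$$
By (6) and (12), $U_1/V=\hat g/(1-\hat g)$. Hence $u(x)=\hat g+o(1)$ for all $x\le-\delta$.

**Step 5: priors above the trap.** For $x\ge M_n'$, Lemma 1 shows that the process stays in $J_{n+1}$ forever with probability $S(x)+o(1)$. Below $J_{n+1}$ we have $v=o(1)$, so $v(x)=S(x)+o(1)$. By (a) and Step 4,
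$$u(x)=S(x)+(1-S(x))\hat g+o(1).$$
For large $K$, the image of $\mathcal A$ in the $x$ scale avoids $[-\delta,M_n']$, which contains all discontinuities of $a$. Fix such a $K$, large enough that $c_1/K\le\kappa_{1/2}$ and the errors above are below $\eta/4$. Lemma 3 then supplies the required economy. ■

**Proof of Corollaries 1 and 2** For Corollary 1, note that $\xi=0$. Apply Proposition 1 on $[0.51\bar\sigma,\bar\sigma]$ with $\eta=0.01$, where $g=0$ up to $0.99\bar\sigma$ and $g(\bar\sigma)=1$. In Corollary 2, necessity is (2). For sufficiency, given a continuous $f$ with values in $[\xi,1]$, apply Proposition 1 to $g=(f-\xi)/(1-\xi)$. ■

**Proof of Proposition 2** Write the prior as $X_1=-L$, so that small $\alpha_1$ means large $L$. Put
$$\zeta(c)=\Phi^{-1}(g(c)),\qquad s(c)=\zeta(c)+\sqrt{\zeta(c)^2+2L},\qquad b(c)=s(c)/c.$$
A step of (3) from $-L$ with $a=b(c)$ would land at
$$Y=-L+sZ+s^2/2=s(Z+\zeta).$$
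Thus $\Pr(Y>0)=g(c)$. Since $\zeta$ is bounded and $s\sim\sqrt{2L}$, for all sufficiently large $L$ and all $c\in C$,
$$\Pr(Y\le-L/2)+\Pr(0\le Y\le L^{1/4})+e^{-L^{1/4}}+e^{1-L/2}<\eta/4. \tag{13}$$

Fix such an $L>3$, and apply Lemma 4 to $b$. Place the gauge at $M=-L+\lambda$ with unit $\lambda=K^{-R}$. Let $a=b_i$ on its $i$-th exit zone and $a=b_k$ further to the left. For $x>M$, let $a(x)=\lambda\min\{|x|,1\}$. For large $K$ this is a profile, and $-L$ is a continuity point in the entry zone.

All exit zones lie within $o(1)$ of $-L$. The law $N(s^2/2,s^2)$ is Lipschitz in $s$, in total variation, on compact subsets of $(0,\infty)$. Lemma 4 and (4) therefore give
$$|u(-L)-E\,u(Y)|\le C_L\eta'+o(1),$$
where $C_L$ does not depend on $\eta'$ or $K$. Choose $\eta'$ so that $C_L\eta'<\eta/4$.

For $x>L^{1/4}$, we have $u(x)\ge1-e^{-L^{1/4}}$. For $-L/2<x<0$, stop at the first time the process is outside $(-L+1,-\lambda)$. By the maximal inequality for $e^{-X_t}$, it stops on the left with probability at most $e^{1-L/2}$. Otherwise its distance from $0$ has mean $O(\lambda)$, by Lemma 1(i). For large $K$, Lemma 2 with $p=1/2$ and $\delta=1/4$ gives $u(x')\le2|x'|^{1/2}$ for every $x'$. Hence $u(x)\le e^{1-L/2}+o(1)$.

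With (13), these bounds show that $|E\,u(Y)-g(c)|\le\eta/4+o(1)$. So $|u(-L)-g(c)|<3\eta/4$ on $C$ for large $K$. Lemma 3 with $\mathcal X=\{-L\}$ supplies the required economy. ■

## References

Berentsen, A., E. Bruegger, and S. Loertscher (2008): "Learning, Public Good Provision, and the Information Trap," Working Paper 371, Institute for Empirical Research in Economics, University of Zurich.

Berkolaiko, G., and A. Rodkina (2006): "Almost Sure Convergence of Solutions to Non-Homogeneous Stochastic Difference Equation," *Journal of Difference Equations and Applications*, 12(6), 535–553.

Danenberg, T., and A. Wolitzky (2026): "Sequential Social Learning from Outcomes," working paper, MIT.

Easley, D., and N. M. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56(5), 1045–1064.

Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley.

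Harrison, J. M., N. B. Keskin, and A. Zeevi (2012): "Bayesian Dynamic Pricing Policies: Learning and Earning Under a Binary Prior Distribution," *Management Science*, 58(3), 570–586.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models," Parts I and II, arXiv:2611.39026 and arXiv:2611.39027.

Koh, A., and R. Li (2026): "Balanced Social Learning," arXiv:2610.25814.

Le, T. N., V. G. Subramanian, and R. A. Berry (2017): "Information Cascades with Noise," *IEEE Transactions on Signal and Information Processing over Networks*, 3(2), 239–251.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7(3), 331–347.

Pastine, I., and T. Pastine (2006): "Signal Accuracy and Informational Cascades," working paper.

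Pope, A. (1711): *An Essay on Criticism*. London.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68(2), 371–398.
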